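# Inferring deterministic pure context-free languages over a fixed alphabet in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koshiba, Mäkinen and Takada proved that deterministic pure context-free languages are inferable from positive data, and asked whether polynomial time suffices for the $k$-uniform ones. We show that, over a fixed alphabet of $\sigma$ letters and without erasing productions, it suffices for the whole deterministic class. The algorithm is consistent, conjectures deterministic pure grammars, and errs on $O(\ell^{3\sigma+1})$ examples of length at most $\ell$, for every $\ell$. A variant whose conjectures are intersections of context-free languages is also conservative. The exponent in the error bound must grow linearly with $\sigma$, and over a sufficiently large alphabet characteristic samples have no computable size bound. For the $k$-uniform class the error bound is linear. However, unless P = NP, no consistent polynomial time algorithm for that class over two letters conjectures only deterministic $k$-uniform grammars.

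*Keywords:* grammatical inference, positive data, pure languages, DOS systems, polynomial time inference.

## 1 Introduction

A pure grammar has only one kind of symbol, so every word occurring in a derivation belongs to its language. Even so, the pure context-free languages cannot be identified in the limit from positive data [11,15]. This leads to the question of which subclasses can be identified, and at what cost.

Tanida and Yokomori [15] infer monogenic pure languages with cubic update time. The main theorem of Koshiba, Mäkinen and Takada [11] states that the class $\mathcal D$ of deterministic pure languages is inferable. It gives no complexity bound. They treat polynomial time only for grammars that are also uniform and have an axiom of bounded length, and they leave it open for the deterministic $k$-uniform class $\mathcal D(k)$. A more general qualitative theorem is due to Shinohara [14]: context-sensitive grammars with a bounded number of productions are inferable from positive data. It gives no polynomial bound either.

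Polynomial update time alone says little, since an algorithm can postpone its work, as Pitt [12] observed. We therefore also require consistency and, following Pitt, count prediction errors. We count them for each length bound separately, so that one long example cannot pay for many errors on short ones.

Our main result, Theorem 13, is that over a fixed alphabet all of $\mathcal D$ is inferable consistently, in polynomial time, with polynomially many errors, and with deterministic pure grammars as conjectures. Neither the axiom nor the right hand sides are bounded in length. The method also covers nondeterministic pure grammars with a bounded number of long productions (Theorems 11 and 12).

We first determine what cannot be achieved. Section 3 gives a lower bound on errors and shows that equivalence of deterministic pure grammars is undecidable. These grammars are the propagating DOS systems of Ehrenfeucht and Rozenberg [5]. Undecidability was known for equivalence of nondeterministic pure grammars [2,13] and for disjointness of DOS languages [4], but we know of no earlier proof for deterministic equivalence. Section 4 shows that the axiom search proposed in [11] for $\mathcal D(k)$ is NP-hard. Section 5, which contains the algorithms, can be read directly after Section 2.

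## 2 Preliminaries

We use the notation of [11]. The length of a word $w$ is $lg(w)$. A *pure grammar* $G=(\Sigma,P,s)$ has an axiom $s\in\Sigma^+$ and finitely many productions $a\to\beta$, with $a\in\Sigma$ and $\beta\in\Sigma^+$. Its language is $L(G)=\{w\mid s\Rightarrow^*w\}$. The grammar is *deterministic* if no letter has two productions, and *$k$-uniform*, $k\ge2$, if all right hand sides have length $k$. The languages generated by deterministic, by $k$-uniform, and by deterministic $k$-uniform grammars form the classes $\mathcal D$, $\mathcal P(k)$ and $\mathcal D(k)$. As in [11], $k$ and $\sigma=|\Sigma|$ are constants in complexity bounds.

A *text* for $L$ is an infinite sequence whose set of terms is $L$. An inference algorithm outputs a conjecture after each initial segment of a text. It *infers* a class if, on every text for every $L$ in the class, its conjectures converge to one description of $L$ [8]. It makes an *error* when the next example lies outside the language currently conjectured. The algorithm is

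- *consistent* if each conjectured language contains all examples received;
- *conservative* if it changes its conjecture only after an error [1];
- *polynomial time* if each update takes time polynomial in the total length $N$ of the examples received.

A finite set $T\subseteq L$ is a *characteristic sample* of $L$ for an algorithm if the conjecture describes $L$ whenever the examples received lie in $L$ and include $T$ (cf. [10]).

We need one known result.

**Theorem 1** ([6]; [7], problem SR9) *Given nonempty words $u_1,\dots,u_p$ over $\{0,1\}$ and an integer $n$, it is NP-complete to decide whether some word of length at most $n$ has every $u_i$ as a factor.*

## 3 Two negative results

Both results use the fact that a deterministic grammar can imitate a choice between insertions.

**Lemma 2** *Let $W=X_1\cdots X_p$ consist of distinct letters whose only productions are*
$$X_i\to X_i\cdots X_p\,z_i\,X_1\cdots X_i\qquad(1\le i\le p).$$
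*Suppose that in the axiom, in the words $z_i$ and in all other right hand sides these letters occur only within copies of $W$. Then the grammar behaves as if $W$ were one letter with productions $W\to Wz_iW$.*

*Proof.* Rewriting $X_i$ in a copy of $W$ turns that copy into $Wz_iW$. Hence in all derived words the letters $X_i$ occur only within copies of $W$. ∎

**Theorem 3** *Let $n\ge r\ge1$. Suppose an algorithm infers the languages of all deterministic pure grammars over $r+2$ letters that have at most $r$ right hand sides longer than one letter. Then on some text for such a language it makes at least $\binom nr-1$ errors on words of length $n+2r$.*

*Proof.* Let $t=t_1\cdots t_n\in\{0,1\}^n$ have exactly $r$ zeros, and let $K_t$ be the set of lexicographically greater words in $\{0,1\}^n$. If the $i$th zero of $t$ is at position $j$, put $z_i=t_1\cdots t_{j-1}10^{n-j}$. The production $0\to1$ derives from $z_1,\dots,z_r$ exactly the words of $K_t$. By Lemma 2 with axiom $W=X_1\cdots X_r$, the language $L_t=W(K_tW)^*$ is in the class. If $t'<t$, then $L_t\subseteq L_{t'}$ and $WtW\in L_{t'}\setminus L_t$.

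Take the $\binom nr$ words $t$ in decreasing order. For each one except the last, continue the presentation as a text for $L_t$ until the conjecture describes $L_t$, and then present $WtW$. This causes an error. Finish with a text for the last language. ∎

Thus for $\sigma\ge3$, inferring $\mathcal D$ requires $\Omega(\ell^{\sigma-2})$ errors on words of length at most $\ell$. Taking $n=2r$ excludes any bound polynomial in both $\sigma$ and $\ell$. The same argument with the production $b\to b^k$ and the axioms $b^{1+i(k-1)}$ gives the bound $\Omega(\ell)$ for $\mathcal D(k)$.

For the second result we use iterated insertion, an operation studied by Haussler [9]. Let $I$ and $F$ be nonempty finite lists of nonempty words over an alphabet $\Delta$. Let $K(I,F)$ consist of the words that can be turned into a word having a factor in $F$ by repeatedly deleting factors that belong to $I$. This set is closed under adding letters at either end.

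**Lemma 4** *One can construct a deterministic pure grammar $G(I,F)$, whose alphabet depends only on $|\Delta|$, $|I|$ and $|F|$, such that for $|I|=|I'|$,*
$$L(G(I,F))\subseteq L(G(I',F))\iff K(I,F)\subseteq K(I',F).$$

*Proof.* Let $d=|\Delta|$ and call the words in $\{0,1\}^d$ *cells*. Identify the letters of $\Delta$ with the cells containing exactly one 1. Let $F_2$ be the set of cells containing exactly two. For a sequence $c=c_1\cdots c_n$ of cells, write $\langle c\rangle=Wc_1W\cdots Wc_nW$. Take the axiom $A$ and the productions
$$A\to AE\langle f\rangle E'A\quad(f\in F\cup F_2),\qquad W\to\langle z\rangle\quad(z\in I),$$
$$E\to EW0^d,\qquad E'\to0^dWE',\qquad 0\to1.$$
Lemma 2, applied to both $A$ and $W$, makes this grammar deterministic.

Its language is $A(E\langle\hat K\rangle E'A)^*$. Here $\hat K$ is the least set of cell sequences that contains $F\cup F_2$ and is closed under three operations: inserting a word of $I$, adding a cell at either end, and changing a 0 to a 1.

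We claim that a sequence is in $\hat K$ exactly when it has a cell with at least two 1s or a factor in $K(I,F)$. All such sequences are clearly in $\hat K$. Conversely, the members of $F\cup F_2$ have this property, and the operations preserve it. Indeed, a cell with at least two 1s never loses them. An insertion inside a factor from $K(I,F)$ leaves that factor in $K(I,F)$, and changing a bit inside it creates a cell with two 1s.

So $\hat K$ depends monotonically on $K(I,F)$, and $\hat K\cap\Delta^+=K(I,F)$. The lemma follows. ∎

**Theorem 5** *There is an alphabet $\Sigma_0$ such that $L(G)=L(G')$ is undecidable for deterministic pure grammars $G,G'$ over $\Sigma_0$, even when $L(G)\subseteq L(G')$ is guaranteed.*

*Proof.* Fix a Turing machine with an undecidable halting problem. Write its configurations as words in the usual way, so that the next content of a tape square depends only on that square and its two neighbours. Let a special letter $h$ appear exactly on halting. Let $\Gamma$ consist of the letters used and a separator $\#$.

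A total deterministic sequential transducer $T$ over $\Gamma$, remembering two letters, maps $y\#$ to $y'\#$ and returns to its initial state $p_0$. Here $y'$ is the successor of the configuration $y$, with one more square at each end. It outputs at least one letter for each letter read. For an initial configuration $y_0$ without $h$, put $x=y_0\#$. The infinite word $\xi=y_0\#y_1\#\cdots$ listing the computation satisfies $\xi=xT(\xi)$. Given $x$, it is undecidable whether $h$ occurs in $\xi$.

*Two automata.* We consider nondeterministic automata acting on triples $(q,u,v)$, where $q$ is a state and $u,v\in\Gamma^*$. For $\gamma\in\Gamma$ and $y\in\Gamma^+$, a *move* $(q,\gamma,y)\to q'$ takes $(q,\gamma u,yv)$ to $(q',u,v)$, and a *test* $(q,\gamma,y)$ is passed by every triple $(q,\gamma u,yv)$. A triple is *accepted* if zero or more moves take it to a triple that passes a test. Extending $u$ on the right preserves acceptance.

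The automaton $M$ has the states of $T$ and three more, $\mathit{start}$, $\mathit{eq}$ and $\mathit{skip}$. For all $\gamma,\delta\in\Gamma$ it has:

1. the moves $(\mathit{start},\#,\#)\to\mathit{eq}$ and $(\mathit{start},\#,\#x)\to p_0$;
2. the move $(\mathit{eq},\gamma,\gamma)\to\mathit{eq}$, and the test $(\mathit{eq},\gamma,\delta)$ if $\gamma\ne\delta$;
3. whenever $T$ goes from $p$ to $p'$ on $\gamma$ with output $y$, the move $(p,\gamma,y)\to p'$ and all tests $(p,\gamma,y')$ such that $lg(y')\le lg(y)$ and $y'$ is not a prefix of $y$;
4. the move $(\mathit{skip},\gamma,\delta)\to\mathit{skip}$ and the test $(\mathit{skip},\gamma,h)$.

The automaton $M'$ has in addition the move $(\mathit{start},\#,\#x)\to\mathit{skip}$. We claim that $M'$ accepts more triples than $M$ if and only if $h$ occurs in $\xi$.

If $v$ is a prefix of $\xi$ ending in $h$, then $M'$ accepts $(\mathit{start},\#v,\#v)$. The automaton $M$ does not, since the tests in items 2 and 3 find no mismatch.

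Conversely, a triple accepted only by $M'$ has the form $(\mathit{start},\#u,\#v)$, where $v=xv'$ and the $n$th letter of $v'$ is $h$ for some $n\le lg(u)$. Since item 2 does not lead to acceptance, $u$ and $v$ agree in their first $n$ letters. Since item 3 does not, $T(u)$ and $v'$ agree in all common positions. Hence, for $i\le n$, letter $lg(x)+i$ of $v$ is letter $i$ of $T(v_1\cdots v_i)$. The word $\xi$ also begins with $x$ and obeys this recurrence. So it agrees with $v$ up to position $lg(x)+n$, and it contains $h$.

*Encoding by deletions.* Number the states $1,\dots,m$. Let $\Delta=\{1,\dots,m\}\cup\Gamma\cup\bar\Gamma$, where $\bar\Gamma$ is a barred copy of $\Gamma$, and put $B=12\cdots m$. Encode $(q,u_1\cdots u_n,v)$ as
$$Bu_n\cdots Bu_1\;12\cdots q\;\bar v.$$
Call a word *legal* if each of its factors of length two has one of the forms $\gamma1$, $i(i+1)$, $m\gamma$, $i\bar\gamma$, $\bar\gamma\bar\delta$.

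Let $F$ list the illegal words of length two and, for each test $(q,\gamma,y)$, the word $B\gamma1\cdots q\,\bar y$. For each move $(q,\gamma,y)\to q'$ of $M$, let $I$ list the word
$$z=(q'+1)\cdots m\;\gamma\;1\cdots q\;\bar y,$$
whose initial part is empty if $q'=m$. Define $I'$ likewise from $M'$, and repeat one entry of $I$ so that $|I|=|I'|$.

Every illegal word is in $K(I,F)$. We claim that a legal word $w$ is in $K(I,F)$ if and only if it ends in the code of a triple accepted by $M$. The condition is sufficient because deleting $z$ performs the corresponding move.

For necessity, use induction on the number of deletions. If $w$ has a factor in $F$, the suffix starting there encodes a triple that passes a test. Otherwise the first deletion takes $w=w_1z\bar v$ to $w_1\bar v$, with $z$ as above. The word $w_1$ is nonempty, since $\bar v\notin K(I,F)$. By legality $w_1$ ends in $q'$, so $w_1\bar v$ is legal. By induction it ends in the code of an accepted triple $(q',u,v)$. Then $w$ ends in the code of $(q,\gamma u,yv)$, which is accepted too.

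The same description holds for $I'$ and $M'$. Since extending $u$ preserves acceptance, the code of a triple is in $K(I,F)$ exactly when $M$ accepts that triple. Thus $K(I,F)\subseteq K(I',F)$, with equality if and only if $h$ does not occur in $\xi$. The numbers $|\Delta|$, $|I|$ and $|F|$ do not depend on $x$, so Lemma 4 completes the proof. ∎

**Corollary 6** *No algorithm inferring $\mathcal D$ over $\Sigma_0$ has characteristic samples whose total length is bounded by a computable function of the size of the target grammar.*

*Proof.* If $L(G)\subsetneq L(G')$, a characteristic sample of $L(G')$ contains a word outside $L(G)$, for otherwise the algorithm would fail on texts for $L(G)$. Comparing the two languages on all words up to the computable bound would therefore decide the problem of Theorem 5. ∎

In particular, the polynomial time and data criterion of [10] cannot be met for $\mathcal D$ over $\Sigma_0$.

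## 4 $k$-uniform pure grammars

The approach to $\mathcal D(k)$ suggested in [11] tries each production set and searches for an axiom that derives all examples. We show that this search is hard, and that changing the productions or adding letters does not help. A hardness result of this type for categorial grammars is due to Costa Florêncio [3].

**Theorem 7** *Let $k\ge2$.*

*(i) For the fixed productions $a\to b^k$ and $b\to b^k$, it is NP-complete to decide whether given words can all be derived from one axiom.*

*(ii) Unless P = NP, no consistent polynomial time algorithm infers $\mathcal D(k)$ over $\{a,b\}$ while conjecturing only deterministic pure grammars whose right hand sides all have length at least $k$. This holds even if the conjectures may use additional letters.*

*Proof.* Put $j=9(k-1)-6\ge3$, and define a morphism $e$ by the two *blocks*
$$e(0)=a^jbabaab,\qquad e(1)=a^jbaabab.$$
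Distinct occurrences of blocks in a word never overlap. Indeed, a prefix of a block that ends in $b$ begins with $a^j$, and no proper suffix of a block begins with $a^j$.

Let $\mu(a)=k$ and $\mu(b)=1$, and extend $\mu$ additively. Under the productions in (i), a nonempty word $y$ derives $b^{\mu(y)+i(k-1)}$ for every $i\ge0$. Both blocks have the value $\omega=k(j+3)+3$, which is divisible by $k-1$.

Take an instance of Theorem 1. We may assume $1\le n\le\sum_i lg(u_i)$. Put $n_0=\omega n+k+2$ and $n_1=\omega n+1$, and let $S$ consist of
$$b^{n_0},\qquad b^{n_0+k-1},\qquad b^{n_1}e(u_i)\,a\,b^{n_1}\quad(1\le i\le p).$$

Suppose that the instance has a solution $x$, padded to length exactly $n$. The axiom $s=b\,e(x)\,ab$ has $\mu(s)=n_0$, so it derives the first two words. If $x=yu_iz$, then $s=b\,e(y)\,e(u_i)\,a\,z'$, where $e(z)ab=az'$. We have $\mu(b\,e(y))=\omega\,lg(y)+1$ and $\mu(z')=\omega\,lg(z)+1$, so both these words derive $b^{n_1}$. Hence $s$ derives all of $S$.

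Conversely, suppose $S\subseteq L(G)$, where $G$ is deterministic, has axiom $s$, and has only right hand sides of length at least $k$. We show that the instance has a solution.

Let $Z$ be the set of letters that derive a word in $b^+$. For $c\in Z$ let $\nu(c)$ be the least length of such a word, and extend $\nu$ additively. A derivation of a word in $b^+$ involves only letters of $Z$. Each $c\in Z\setminus\{b\}$ has a production $c\to\gamma$ with $\gamma\in Z^+$ and $\nu(c)=\nu(\gamma)\ge k$. Every letter of $\gamma$ then has a smaller value than $c$.

In derivations of $b^{n_0}$ and $b^{n_0+k-1}$, only steps that rewrite $b$ change $\nu$. So there is a production $b\to\beta$ with $\beta\in Z^+$ such that $\nu(\beta)-1$ divides $k-1$. As $\nu(\beta)\ge lg(\beta)\ge k$, this forces $\beta=b^k$. Consequently $L(G)\subseteq Z^+$, $a\in Z$ and $\nu(s)\le n_0$. Moreover, a word derived from $a$ in one or more steps has only letters of value below $\nu(a)$, so it contains no $a$.

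Starting from $s$, rewrite letters outside $\{a,b\}$ as long as possible. This ends in a word $t\in\{a,b\}^+$ with $\nu(t)=\nu(s)$. By determinism these steps occur in every derivation of a word over $\{a,b\}$, so $t$ derives every word of $S$. In such a derivation each letter of $t$ either stays unchanged or becomes a run of at least two $b$'s. Every $b$ in $e(u_i)a$ lies between two $a$'s. Therefore $e(u_i)a$ is already a factor of $t$.

The occurrences of blocks in $t$ are disjoint, and each has $\nu$-value at least $\omega$. Their number is at most $n_0/\omega<n+1$. Read from left to right, they spell a binary word of length at most $n$ that contains every $u_i$.

This proves hardness in (i). Membership in NP follows by guessing an axiom no longer than the shortest given word. For (ii), run the algorithm on $S$ for its polynomial time bound. Accept if it outputs a grammar of the stated kind that generates all of $S$. This decides the problem of Theorem 1 in polynomial time. ∎

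## 5 Inferring deterministic pure languages in polynomial time

Fix $\Sigma$, $k\ge1$ and $r\ge0$. Call a production *short* if its right hand side has length at most $k$, and *long* otherwise. Let $\mathcal G$ be the family of pure grammars over $\Sigma$ with at most $r$ long productions, or its subfamily of grammars that are deterministic, $k$-uniform, or both. Each such family is closed under removing productions, and under replacing the axiom or a right hand side by a word of the same length. Implied constants may depend on $\sigma$, $k$ and $r$.

We build grammars one production at a time, using an example that is not yet generated to limit the choices. This finite branching also underlies Shinohara's theorem [14]. To obtain polynomial bounds we branch only on factors of a single example, and we attach a threshold to each partial grammar so that a wrong choice of example is exposed by positive data. Productions $a\to b$ preserve length, so examples are compared by a finer weight.

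For a set $U$ of short productions, define
$$wt(a)=\sigma-1+|\{b\in\Sigma\mid b\Rightarrow_U^*a\}|,$$
and extend $wt$ additively to words. Every letter has weight between $\sigma$ and $2\sigma-1$. Two words are *$U$-equivalent* if they have the same length and their corresponding letters derive each other using $U$.

**Lemma 8** *Let $U$ be the set of short productions of $G$. If $x\Rightarrow^*y$ in $G$, then $wt(x)\le wt(y)$. If equality holds, then $x$ and $y$ are $U$-equivalent.*

*Proof.* A right hand side of length at least two weighs at least $2\sigma$, which is more than any letter. A production $a\to b$ belongs to $U$, and every letter deriving $a$ then derives $b$. Hence $wt(a)\le wt(b)$, and equality implies $b\Rightarrow_U^*a$. ∎

A *candidate* is either a grammar in $\mathcal G$ or a *root*. A root is a set $U$ of short productions permitted in $\mathcal G$, without an axiom, and its language is empty. Roots have *level* 0, and a grammar with $j$ long productions has level $j+1$. For each candidate, $wt$ is the weight defined by its own short productions.

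Let $S$ be the sequence of examples received. The *witness* of a candidate $C$ is the lightest example outside $L(C)$, the earliest being chosen in case of a tie. The *threshold* $t(C)$ is the weight of the witness. If $L(C)$ contains all examples, there is no witness and $t(C)=\infty$.

A root $U$ with witness $w$ has the single *successor* $(\Sigma,U,w)$. The successors of a grammar with witness $w$ are the grammars in $\mathcal G$ obtained by adding one new long production whose right hand side is a factor of $w$. A candidate without a witness has no successors.

Let $\mathcal C(S)$ consist of all candidates reachable from the roots by taking successors, *except those of level $r+1$ that have a witness*. Define
$$H(S)=\bigcap_{C\in\mathcal C(S)}\Bigl(L(C)\cup\{x\in\Sigma^+\mid wt(x)\ge t(C)\}\Bigr).$$
This is a finite intersection of context-free languages. By the definition of the thresholds it contains all examples, and it is empty if $S$ is empty.

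The next lemma shows that $H(S)$ never properly contains the target.

**Lemma 9** *Let $L$ be generated by a grammar in $\mathcal G$, and let all examples in $S$ belong to $L$. If $L\subseteq H(S)$, then $H(S)=L$, and some member of $\mathcal C(S)$ generates $L$.*

*Proof.* The hypothesis implies that $S$ is nonempty and that
$$wt(x)\ge t(C)\quad\text{for all }C\in\mathcal C(S)\text{ and }x\in L\setminus L(C).\tag{1}$$
Call a grammar *good* if adding zero or more long productions to it gives a grammar in $\mathcal G$ for $L$. A good grammar of level $r+1$ generates $L$ and has no witness. So the exception in the definition of $\mathcal C(S)$ never removes a good grammar.

Take a grammar in $\mathcal G$ for $L$, with axiom $s$ and set $U$ of short productions. Let $w$ be the witness of the root $U$. We have $s\Rightarrow^*w$, and $wt(s)\ge wt(w)$ by (1). By Lemma 8, $s$ and $w$ are $U$-equivalent, so $w$ can replace $s$ as the axiom. Hence $(\Sigma,U,w)$ is a good member of $\mathcal C(S)$.

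Now choose a good $G\in\mathcal C(S)$ of greatest level. Let $U$ denote its set of short productions, and let $G^*\in\mathcal G$ be an extension by long productions that generates $L$. Suppose $G$ has a witness $w$. In a derivation of $w$ in $G^*$, consider the first step that leaves $L(G)$:
$$uav\Rightarrow u\beta v\Rightarrow^*w,\qquad uav\in L(G),\quad u\beta v\notin L(G).$$
The production $a\to\beta$ is not in $G$, so it is long. By (1), $wt(u\beta v)\ge wt(w)$. By Lemma 8, $w$ has a factor $\beta'$ that is $U$-equivalent to $\beta$.

Replacing $a\to\beta$ by $a\to\beta'$ in $G^*$ preserves both the language and membership in $\mathcal G$. The production $a\to\beta'$ is not in $G$, since otherwise $G$ would derive $u\beta v$ through $u\beta'v$. Adding it to $G$ therefore gives a good successor of $G$, contrary to the choice of $G$.

So $G$ has no witness, and $L\subseteq H(S)\subseteq L(G)\subseteq L$. ∎

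**Lemma 10** *Let $x_1,x_2,\dots$ be any sequence in $\Sigma^+$. Only finitely many $i$ satisfy $x_i\notin H(x_1,\dots,x_{i-1})$. For every $\ell\ge1$, the number of such $i$ with $lg(x_i)\le\ell$ is $O(\ell^{3r+1})$.*

*Proof.* Witnesses are defined for all candidates, whether or not they belong to $\mathcal C(S)$. As $S$ grows, the witness of a fixed candidate can be replaced only by a strictly lighter word. So each candidate has finitely many witnesses in all. By induction on the level, only finitely many candidates ever belong to $\mathcal C(S)$.

If the next example $x$ is not in $H(S)$, then some $C\in\mathcal C(S)$ satisfies
$$x\notin L(C),\qquad wt(x)<t(C),\tag{2}$$
and $x$ becomes the new witness of $C$. This proves the first assertion.

Put $\Lambda=2\sigma\ell$, and call a witness *light* if its weight is at most $\Lambda$. A light witness has length at most $2\ell$, and a candidate has at most $\Lambda$ light witnesses over the whole sequence. Let $A_0$ be the set of roots. Let $A_{j+1}$ consist of all successors that members of $A_j$ have at times when their witness is light. A light witness gives one successor to a root and at most $\sigma(2\ell)^2$ successors to a grammar. Hence
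$$|A_0|=O(1),\qquad |A_j|=O(\ell^{3j-2})\quad(1\le j\le r+1).$$

Suppose $x\notin H(S)$ and $lg(x)\le\ell$. Charge $x$ to a candidate $C\in\mathcal C(S)$ of least level satisfying (2). There is a chain $C_0,\dots,C_j=C$ in $\mathcal C(S)$ that starts at a root and follows current successors. Its members have the same weight function, and $L(C_i)\subseteq L(C)$ for all $i$. Thus $x\notin L(C_i)$. By minimality, $t(C_i)\le wt(x)\le\Lambda$ for $i<j$. Therefore $C\in A_j$.

The word $x$ becomes a new light witness of $C$, so each candidate is charged at most $\Lambda$ times. A candidate of level $r+1$ is charged at most once, because it is excluded for good once it has a witness. The number of charges is at most
$$\Lambda\sum_{j=0}^{r}|A_j|+|A_{r+1}|=O(\ell^{3r+1}).\qquad∎$$

**Theorem 11** *For fixed $\Sigma$, $k$ and $r$, the languages of $\mathcal G$ are inferable from positive data by a consistent and conservative algorithm with update time $O(N^{2r+4})$. On every text and for every $\ell$, it makes $O(\ell^{3r+1})$ errors on words of length at most $\ell$. Its conjectures describe finite intersections of context-free languages and admit a polynomial time membership test.*

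*Proof.* The algorithm lists the pairs $(C,t(C))$, $C\in\mathcal C(S)$, in a fixed order, as a description of $H(S)$. It is consistent, and membership in $H(S)$ is decided by parsing.

If the next example belongs to $H(S)$, no member of $\mathcal C(S)$ gets a new witness, and the excluded candidates stay excluded. By induction on the level, the list is unchanged. So the algorithm is conservative.

Lemma 10 gives the error bound and shows that the list is eventually constant. By consistency the final language contains the target, and by Lemma 9 it equals the target.

An update examines $O(N^{2r})$ candidates, each of size $O(N)$. Standard context-free parsing tests all examples against one candidate in time $O(N^4)$. ∎

We next replace the lists by single grammars. Write $\Sigma=\{a_1,\dots,a_\sigma\}$. Let $G_0$ have the axiom $a_1$ and the productions
$$a_1\to a_2,\quad\dots,\quad a_{\sigma-1}\to a_\sigma,\quad a_\sigma\to a_1a_1.$$
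This grammar is deterministic and generates $\Sigma^+$.

**Theorem 12** *For fixed $\Sigma$, $k$ and $r$, the languages of $\mathcal G$ are inferable from positive data by a consistent polynomial time algorithm whose conjectures lie in $\mathcal G\cup\{G_0\}$ and converge to a member of $\mathcal G$. For every $\ell$, it makes $O(\ell^{3r+1})$ errors on words of length at most $\ell$. While all examples have length at most $m$, it changes its conjecture $O(m^{5r+1})$ times.*

*Proof.* If no grammar in $\mathcal C(S)$ generates all examples, output $G_0$. Otherwise let $n$ be the number of examples. For each grammar in $\mathcal C(S)$ that generates them all, compute its 0–1 membership vector on the first $n$ words of $\Sigma^+$ in length-lexicographic order. Output a grammar whose vector is lexicographically least, breaking ties by a fixed order.

This takes polynomial time. The conjectured language always contains $H(S)$, so consistency and the error bound follow from Theorem 11.

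While the list of Theorem 11 is constant, the set of grammars with the least vector can only shrink as $n$ grows. During such a period the conjecture changes at most $|\mathcal C(S)|=O(m^{2r})$ times. There are $O(m^{3r+1})$ periods, which gives the last assertion.

In the final period every competing grammar generates a superset of the target $L$, and by Lemma 9 one of them generates $L$. For large $n$, each proper superset has a greater vector than $L$. Hence the conjectures converge to a grammar in $\mathcal G$ for $L$. ∎

We can now state the main result.

**Theorem 13** *Fix an alphabet of $\sigma$ letters.*

*(i) $\mathcal D$ is inferable from positive data by a consistent polynomial time algorithm that conjectures only deterministic pure grammars and, for every $\ell$, makes $O(\ell^{3\sigma+1})$ errors on words of length at most $\ell$.*

*(ii) For fixed $k\ge2$, $\mathcal D(k)$ is inferable from positive data by a consistent polynomial time algorithm that makes $O(\ell)$ such errors. Every conjecture other than $G_0$ is deterministic and $k$-uniform, and so is the final one. The same holds for $\mathcal P(k)$ with the word "deterministic" omitted.*

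*Proof.* For (i), apply Theorem 12 to the deterministic grammars, with $k=1$ and $r=\sigma$. This family contains $G_0$. For (ii), apply it with $r=0$. ∎

## 6 Concluding remarks

Over a fixed alphabet, deterministic pure languages can be inferred consistently in polynomial time with polynomially many errors. For $\sigma\ge3$, the best exponent in the error bound lies between $\sigma-2$ and $3\sigma+1$. We have not determined its exact value.

The question of [11] about $\mathcal D(k)$ has an affirmative answer, and the linear error bound is optimal up to a constant factor. The algorithm uses one conjecture, $G_0$, that is not $k$-uniform. Replacing $G_0$ by a fixed deterministic $k$-uniform grammar preserves inference, the update time and the bound on changes of conjecture, but it gives up consistency. By Theorem 7 this loss is unavoidable over two letters unless P = NP.

The algorithm of Theorem 12 may change its conjecture without an error, while the conservative algorithm of Theorem 11 does not output single grammars. We do not claim that the two properties can be combined.

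## References

[1] D. Angluin, Inductive inference of formal languages from positive data, *Inform. Contr.* **45** (1980), 117–135.

[2] M. Blattner, The unsolvability of the equality problem for sentential forms of context-free grammars, *J. Comput. Syst. Sci.* **7** (1973), 463–468.

[3] C. Costa Florêncio, Consistent identification in the limit of any of the classes $k$-valued is NP-hard, in: *Logical Aspects of Computational Linguistics* (Springer, 2001), 125–138.

[4] A. Ehrenfeucht and G. Rozenberg, On the emptiness of the intersection of two DOS languages problem, *Inf. Process. Lett.* **10** (1980), 223–225.

[5] A. Ehrenfeucht and G. Rozenberg, On basic properties of DOS systems and languages, *Inform. Contr.* **47** (1980), 137–153.

[6] J. Gallant, D. Maier and J.A. Storer, On finding minimal length superstrings, *J. Comput. Syst. Sci.* **20** (1980), 50–58.

[7] M.R. Garey and D.S. Johnson, *Computers and Intractability* (Freeman, 1979).

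[8] E.M. Gold, Language identification in the limit, *Inform. Contr.* **10** (1967), 447–474.

[9] D. Haussler, Insertion languages, *Inform. Sci.* **31** (1983), 77–89.

[10] C. de la Higuera, Characteristic sets for polynomial grammatical inference, *Machine Learning* **27** (1997), 125–138.

[11] T. Koshiba, E. Mäkinen and Y. Takada, Inferring pure context-free languages from positive data, Report A-1997-14, University of Tampere, 1997; also *Acta Cybernetica* **14** (2000), 469–477.

[12] L. Pitt, Inductive inference, DFAs, and computational complexity, *Lecture Notes in Computer Science* **397** (1989), 18–44.

[13] A. Salomaa, On sentential forms of context-free grammars, *Acta Inform.* **2** (1973), 40–49.

[14] T. Shinohara, Inductive inference of monotonic formal systems from positive data, *New Generation Computing* **8** (1991), 371–384.

[15] N. Tanida and T. Yokomori, Inductive inference of monogenic pure context-free languages, *IEICE Trans. Inf. Syst.* **E79-D** (1996), 1503–1510.
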